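\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Bn}{\mathcal{B}_n}
\newcommand{\rad}{\operatorname{rad}}

\begin{document}

\title{\textbf{Heteroskedasticity that averages out makes the CUSUM test more conservative}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}

When the variances of a Gaussian time series average out, the CUSUM statistic for a change in mean has the same limit law as under constant variance. We determine what such heteroskedasticity does to the size. Under a rate condition, the null distribution is shifted by $\rho_n/\sqrt n$. For every variance pattern, $\rho_n$ lies asymptotically between $\rho_0=-\zeta(1/2)/\sqrt{2\pi}$ and $\rho_0$ times a normalized third moment of the standard deviations. Both bounds are sharp, and only asymptotically constant variances attain the lower one. For reversible Markov volatility the shift increases with persistence. The main tool is an inequality for products of truncated heat operators. It also shows, for every $n$, that equal spacing maximizes the range of a sampled Brownian bridge in the increasing concave order. Finally, we estimate $\rho_n$ and obtain a test of size $\alpha+o(n^{-1/2})$.

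\textit{AMS classification codes:} 62M10, 62E20, 60G50, 60E15

\section{Introduction}

Tests for a change in mean under nonconstant variance have been studied mostly through their limit laws. When the variance is a function of $t/n$, the limit of the CUSUM statistic depends on that function. Zhou (2013) and G\'orecki et al.\ (2016) obtain critical values from the data, and Heinrichs and Mies (2026) construct a pivotal statistic. Boutahar (2011) shows that no adjustment is needed in the limit when the variances form a bounded sequence with a positive Ces\`aro mean.

For independent standard normal errors the next term is also known. The boundary is shifted by $\rho_0/\sqrt n$, where
\[
\rho_0=-\zeta(1/2)/\sqrt{2\pi}\approx0.5826
\]
is the limiting mean overshoot of the Gaussian random walk; see Chernoff (1965), Siegmund (1979, 1985) and Siegmund and Yuh (1982). Fuh (1997) gives such corrections for Markov random walks. Unequal variances amount to observing a Brownian motion on an irregular grid. The discretization constant is known for the regular grid (Asmussen et al., 1995; Bisewski and Ivanovs, 2019), for uniform random points (Calvin and Glynn, 1997) and for Erlang spacings (Janssen and van Leeuwaarden, 2013). Bisewski et al.\ (2017) bound the order of the error for certain irregular grids. These works do not compare the constants of arbitrary patterns, for which no Wiener--Hopf formula is available.

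We work in the model of Boutahar (2011),
\[
y_t=\mu_t+\sigma_t\varepsilon_t,\qquad 1\le t\le n,
\]
with independent $N(0,1)$ errors and unknown constants $\sigma_t>0$, which may depend on $n$. The null hypothesis is $H_0:\mu_t=\mu$ for all $t$. With $\widehat\mu=n^{-1}\sum y_t$ and $\widehat\sigma^2=n^{-1}\sum(y_t-\widehat\mu)^2$, the statistic and its limiting distribution function are
\[
\Bn=\frac{1}{\sqrt n\,\widehat\sigma}\max_{k\le n}\Big|\sum_{t=1}^k(y_t-\widehat\mu)\Big|,
\qquad K(c)=\sum_{j\in\mathbb Z}(-1)^je^{-2j^2c^2}.
\]
In Boutahar's simulations the test rejects too rarely under constant variance and too often under heteroskedasticity. However, the simulated variances are functions of $t/n$, and for these the limit is not $K$. This leaves open the effect of the heteroskedasticity for which the limit \emph{is} $K$. Can it raise the size, and which variance pattern is least favourable?

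We show that at order $n^{-1/2}$ it can only lower the size. We use the following quantitative form of the Ces\`aro condition.

\medskip
\textbf{Assumption A.} \textit{The $\sigma_t$ are uniformly bounded, and for some $\overline\sigma>0$,}
\[
\omega_n=\max_{\substack{0\le j<k\le n\\ k-j\le n^{3/4}}}\Big|\sum_{t=j+1}^k(\sigma_t^2-\overline\sigma^2)\Big|=o(\sqrt n).
\]
This holds for periodic patterns, and almost surely for bounded i.i.d.\ volatility and for irreducible finite Markov switching. It requires neither stationarity nor smoothness.

\section{Second-order distribution of $\Bn$ under the null}

Put $v_t=\sigma_t^2/\overline\sigma^2\le M$ and $s_k=v_1+\dots+v_k$. Continue $(s_k)$ beyond $k=n$ to an unbounded grid with gaps at most $M$. For a standard Brownian motion $W$ and $s\ge0$, define the ladder epoch, the ladder height and its mean by
\[
\theta_s=\min\{s_k>s:W(s_k)>W(s)\},\quad H_s=W(\theta_s)-W(s),\quad h(s)=\EE H_s .
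\]
The exit time of $W$ from $(-c,c)$ has density
\[
f(r)=\frac{c}{\sqrt{2\pi r^3}}\sum_{j\in\mathbb Z}(-1)^j(2j+1)e^{-(2j+1)^2c^2/(2r)}.
\]
Let $w_c$ be the probability density on $[0,1]$ proportional to $f(r)f(1-r)$, and set
\[
\rho_n=\rho_n(c)=\int_0^1w_c(r)\,h(s_nr)\,dr .
\]
By Lemma A1 below, $h$ is bounded, and the way the grid is continued affects $\rho_n$ only by $o(1)$.

\medskip
\textbf{Theorem 1.} \textit{Under $H_0$ and Assumption A, for every $c>0$ and every bounded sequence $(x_n)$,}
\begin{equation}\label{exp}
\PP\Big(\Bn\le c+\frac{x_n}{\sqrt n}\Big)=K(c)+K'(c)\frac{x_n+\rho_n}{\sqrt n}+o(n^{-1/2}).
\end{equation}

All proofs are in the Appendix. If $K(c_\alpha)=1-\alpha$, the test $\Bn>c_\alpha$ has size $\alpha-K'(c_\alpha)\rho_n/\sqrt n+o(n^{-1/2})$. A larger $\rho_n$ therefore means a more conservative test.

\section{Effect of heteroskedasticity on the size}

\subsection{Arbitrary variance patterns}

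\textbf{Theorem 2.} \textit{Under Assumption A, for every $c>0$,}
\begin{equation}\label{bounds}
\rho_0-o(1)\le\rho_n\le\frac{\rho_0}{n}\sum_{t=1}^nw_c(t/n)\Big(\frac{\sigma_t}{\overline\sigma}\Big)^3+o(1).
\end{equation}
\textit{Moreover, $\rho_n\to\rho_0$ along a subsequence if and only if $n^{-1}\sum_{t}|\sigma_t^2-\overline\sigma^2|\to0$ along that subsequence.}

\medskip
\textbf{Remark 1.} The test $\Bn+\rho_0/\sqrt n>c_\alpha$ thus has size at most $\alpha+o(n^{-1/2})$ for every pattern satisfying Assumption A. No constant larger than $\rho_0$ has this property.

\subsection{Persistent volatility}

Let $(\xi_t)$ be a stationary irreducible Markov chain on a finite set, independent of the errors, with transition matrix $\Pi$ and invariant law $\nu$. Let $\sigma_t=\sigma(\xi_t)>0$ and $\overline\sigma^2=\EE\sigma_1^2$. Periodic patterns correspond to cyclic chains.

\medskip
\textbf{Theorem 3.} \textit{(i) Almost surely $\rho_n$ tends to a constant $\rho(\Pi)$ that does not depend on $c$. Under $H_0$, (\ref{exp}) holds unconditionally with $\rho(\Pi)$ in place of $\rho_n$. If $\sigma(\cdot)$ is not constant, then}
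\[
\rho_0<\rho(\Pi)\le\rho_0\,\EE\sigma_1^3/\overline\sigma^3 .
\]

\textit{(ii) Let $\Pi$ and $\Pi'$ be reversible with respect to $\nu$. If every function of the chain has at least as large a lag-one autocovariance under $\Pi'$ as under $\Pi$, then $\rho(\Pi')\ge\rho(\Pi)$.}

\textit{(iii) Suppose that the chain keeps its state with probability $\beta<1$ and is otherwise redrawn from $\nu$. Then $\rho$ is nondecreasing in $\beta$ and tends to $\rho_0\EE\sigma_1^3/\overline\sigma^3$ as $\beta\to1$.}

\medskip
\textbf{Remark 2.} Part (iii) shows that the upper bound in (\ref{bounds}) is sharp for every finitely supported distribution of the variances. For $\beta=0$ the observations are i.i.d., and the overshoot formula of Siegmund (1985, Chapter X) gives
\[
\rho=-\frac1\pi\int_0^\infty x^{-2}\log\frac{2(1-\EE e^{-v_1x^2/2})}{x^2}\,dx .
\]
In this special case the bounds in (i) also follow from Jensen's inequality.

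\section{Finite sample results}

The extremal role of constant variance has an exact counterpart. The statistic $\Bn$ is built from the score of the homoskedastic likelihood. The heteroskedastic likelihood gives instead the normalized score process
\[
Z_k=\Big(\sum_{t=1}^n\sigma_t^{-2}\Big)^{-1/2}\sum_{t=1}^k\frac{y_t-\widetilde\mu}{\sigma_t^2},
\qquad \widetilde\mu=\frac{\sum\sigma_t^{-2}y_t}{\sum\sigma_t^{-2}} .
\]
Under $H_0$ this is a Brownian bridge $B$ observed at the times $r_k=\sum_{t\le k}\sigma_t^{-2}/\sum_{t\le n}\sigma_t^{-2}$. Its range $\mathcal R=\max_kZ_k-\min_kZ_k$ is the natural statistic against a temporary change in mean. Let $\mathcal R^0$ denote the range when the variances are equal.

\medskip
\textbf{Theorem 4.} \textit{Under $H_0$, for all $n\ge2$, all $\sigma_1,\dots,\sigma_n>0$ and all $L>0$,}
\begin{equation}\label{icv}
\EE\min(\mathcal R,L)\le\EE\min(\mathcal R^0,L),
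\end{equation}
\textit{with equality only if the $\sigma_t$ are equal. Hence $\EE g(\mathcal R)\le\EE g(\mathcal R^0)$ for every nondecreasing concave $g$ on $[0,\infty)$. In particular, for all $0<r_1<\dots<r_n=1$,}
\[
\EE\max_{k\le n}B(r_k)\le\EE\max_{k\le n}B(k/n).
\]

\textbf{Remark 3.} Inequality (\ref{icv}) cannot be strengthened to stochastic order in general. For $n=3$, a grid containing $1/2$ has an increment of variance $1/4$, whereas on the regular grid the variances are $2/9$. The far tail of $\mathcal R$ is then heavier than that of $\mathcal R^0$.

\medskip
Returning to $\Bn$, Table 1 evaluates the approximate size $1-K(c_\alpha+\rho/\sqrt n)$ at the two bounds of Theorem 2.

\begin{center}
\textbf{Table 1.} Size of the nominal 5\% test (in \%)\\[4pt]
\begin{tabular}{|l|c|c|c|c|}
\hline
$n$ & 30 & 100 & 500 & 1000\\ \hline
Constant variance, simulated & 2.9 & 3.3 & 3.8 & 4.1\\
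Approximation with $\rho=\rho_0$ & 2.7 & 3.6 & 4.3 & 4.5\\
Approximation with $\rho=0.802$ & 2.2 & 3.2 & 4.1 & 4.4\\ \hline
\end{tabular}
\end{center}

{\small Note: The first row is Series 1 of Boutahar (2011), with a Monte Carlo standard error of about 0.6. The value $0.802$ is the upper bound when the standard deviations $0.5$ and $1.5$ of Series 2 in that paper keep their frequencies $2/3$ and $1/3$ but are interlaced periodically.}

\section{Application to size correction}

The shift can be estimated although the individual variances cannot. Let $\ell=[\sqrt n]$. For $0\le j\le n-\ell$, consider the path $\sum_{t=j+1}^{j+i}(y_t-\widehat\mu)$, $0\le i\le\ell$. Let $A_j$ be half the sum of the squared increments of its running maximum, and put
\[
\widehat\rho_n=\sqrt{\frac{\pi}{2\ell}}\;\frac{1}{n\widehat\sigma^2}\sum_{j=0}^{n-\ell}w_{c_\alpha}(j/n)A_j .
\]

\textbf{Theorem 5.} \textit{Under $H_0$ and Assumption A, for $0<\alpha<1$,}
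\[
\PP(\Bn+\widehat\rho_n/\sqrt n>c_\alpha)=\alpha+o(n^{-1/2}).
\]

Since $\widehat\rho_n\ge0$, this test rejects whenever the original one does. It therefore remains consistent against the abrupt and smooth changes of Boutahar (2011).

\section*{Appendix. Proofs}

We begin with the operator inequality behind Theorems 2 and 4. Let $\Omega\subset\mathbb R^d$ be open. Let $(P_v)_{v>0}$ be a semigroup of bounded self-adjoint operators on $L^2(\Omega)$ whose kernels $p_v(x,y)$ are strictly positive and continuous in $(v,x,y)$. Let $D\subset\Omega$ be the compact closure of a nonempty open set, and put $T_v=1_DP_v1_D$. Functions on $D$ are extended by zero, and $\rad$ denotes the spectral radius.

Fix $\overline v>0$. By Jentzsch's theorem, $T_{\overline v}$ has a positive continuous eigenfunction $\varphi$ on $D$ with $\|\varphi\|_2=1$ and eigenvalue $\lambda=\|T_{\overline v}\|$. Each $T_v$ is a strict contraction of the positive continuous functions on $D$ in Hilbert's projective metric (Birkhoff, 1957). Hence so is $u\mapsto\varphi^2/T_vu$. Rescaling its fixed point gives a positive continuous $u_v$ with
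\[
u_v\,T_vu_v=\varphi^2\quad\text{on }D .
\]
In particular $u_{\overline v}=\varphi/\sqrt\lambda$. Put $\eta(a,b)=\|P_{a/2}u_a-P_{b/2}u_b\|_{L^2(\Omega)}$.

\medskip
\textbf{Theorem A1.} \textit{If $v_1,\dots,v_m>0$ have mean $\overline v$ and $0<a<1$, then}
\[
\log\rad(T_{v_m}\cdots T_{v_1})\ge m\log\|T_{\overline v}\|+\eta(a\overline v,\overline v)^2\,\#\{k:v_k\le a\overline v\}.
\]

The proof uses the variational functional of Donsker and Varadhan (1975) and Friedland and Karlin (1975). The point is its convexity in time. Related trace inequalities for matrices are studied by Ando et al.\ (2000).

\medskip
\textbf{Proof.} Let $J(v)=2\int_D\varphi^2\log(\varphi/u_v)$, so that $J(\overline v)=\log\lambda$. Let $(X,Y)$ have density $u_v(x)p_v(x,y)u_v(y)$. Both marginal densities are $\varphi^2$. For $g$ positive and continuous on $D$,
\[
\frac{T_vg}{T_vu_v}(X)=\EE\Big[\frac{g}{u_v}(Y)\,\Big|\,X\Big],\qquad
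\langle g,T_vg\rangle=\EE\Big[\frac g{u_v}(X)\frac g{u_v}(Y)\Big].
\]
Taking logarithms and using Jensen's inequality gives
\begin{align}
\int\varphi^2\log(T_vg/g)&\ge J(v),\label{J1}\\
\log\langle g,T_vg\rangle+2\int\varphi^2\log(\varphi/g)&\ge J(v).\label{J2}
\end{align}
For $b,b'>0$ take $v=(b+b')/2$ and $g=\sqrt{u_bu_{b'}}$. Then
$2g(x)g(y)\le u_b(x)u_{b'}(y)+u_b(y)u_{b'}(x)$. The functions $P_{b/2}u_b$ and $P_{b'/2}u_{b'}$ have norm one, so
\[
\langle g,T_vg\rangle\le\langle P_{b/2}u_b,P_{b'/2}u_{b'}\rangle=1-\eta(b,b')^2/2 .
\]
Now (\ref{J2}) yields
\begin{equation}\label{mid}
J(b)+J(b')-2J\big((b+b')/2\big)\ge\eta(b,b')^2 .
\end{equation}
By (\ref{J2}), $J$ is also locally bounded above, and so it is convex.

Let $G$ be $J$ minus a supporting line at $\overline v$. Then $G\ge0$, $G(\overline v)=0$, and $G$ is nonincreasing on $(0,\overline v]$. By (\ref{mid}), $G(a\overline v)\ge\eta(a\overline v,\overline v)^2$. Hence $\sum J(v_k)=m\log\lambda+\sum G(v_k)$ is at least the claimed bound.

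Finally, let $T=T_{v_m}\cdots T_{v_1}$. Jensen's inequality and repeated use of (\ref{J1}) give
\[
\log\langle\varphi,T^j\varphi\rangle\ge\int\varphi^2\log(T^j\varphi/\varphi)\ge j\sum_kJ(v_k).
\]
Divide by $j$ and let $j\to\infty$. \hfill$\square$

\medskip
From now on $p_v$ is the $N(0,v)$ density and $P_v$ is convolution with $p_v$. We take $\mu=0$ and $\overline\sigma=1$. The letters $C$ and $\gamma$ denote positive constants that may change from line to line. All estimates are uniform over grids with gaps at most $M$. The argument for the second part of the next lemma is of the kind used by Denisov et al.\ (2018).

\medskip
\textbf{Lemma A1.} \textit{(i) Let a walk with independent centred Gaussian steps of variance at most $M$ start in a closed interval or half-line. Its overshoot at the first exit is stochastically smaller than $\sqrt M|\varepsilon_1|$.}

\textit{(ii) $\PP(\theta_s-s>r)\le Cr^{-1/2}$ and $\EE[H_s;\theta_s-s>r]\le Cr^{-1/4}$. In particular, changing the grid outside $(s,s+r]$ changes $h(s)$ by at most $Cr^{-1/4}$.}

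\medskip
\textbf{Proof.} Given the exit step, the exit side and the past, the overshoot is distributed as $X-x$ given $X>x$, where $X$ is the step and $x\ge0$. By log-concavity of the normal tail, this law is stochastically largest at $x=0$. This proves (i).

Let $s_k>s$. Both $1\{\theta_s>s_k\}$ and $(W(s)-W(s_k))^+$ are decreasing functions of the independent increments. Optional stopping and Harris's inequality give
\[
h(s)\ge\EE[(W(s)-W(s_k))^+;\theta_s>s_k]\ge\PP(\theta_s>s_k)\sqrt{(s_k-s)/2\pi}.
\]
Part (ii) follows from (i) and the Cauchy--Schwarz inequality. \hfill$\square$

\medskip
For a large number $N$ and $|x|<c$, put $X(r)=x+W(Nr)/\sqrt N$, $r_k=s_k/N$ and $\delta_k=v_k/N$. Let $\tau$ be the exit time of $X$ from $(-c,c)$. Let $\tau^*$ be the first $r_k$ with $|X(r_k)|>c$, and let $\chi=|X(\tau^*)|-c$. By Lemma A1, $\EE\chi^2\le M/N$. We consider horizons $\kappa=r_m$ in a fixed compact subset of $(0,\infty)$. On $[\kappa/2,\infty)$ the density of $\tau$ is bounded uniformly in $x$.

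\medskip
\textbf{Lemma A2.} \textit{For a continuous function $g$, uniformly in $x$ as $N\to\infty$,}
\[
\sqrt N\,\EE[g(\tau^*)\chi;\tau^*\le\kappa]=\EE[g(\tau)h(N\tau);\tau\le\kappa]+o(1).
\]

\textbf{Proof.} Let $\tau'$ be the first $r_k>\tau$ at which $X$ lies beyond the endpoint $X(\tau)$, and let $\chi'$ be its overshoot. By the strong Markov property and symmetry, $\EE[\sqrt N\chi'\mid\tau]=h(N\tau)$. By Lemma A1, $\tau'-\tau\to0$ in probability. So with probability tending to one the opposite endpoint is not reached before $\tau'$, and $(\tau^*,\chi)=(\tau',\chi')$. Also $\PP(\tau\le\kappa<\tau')\to0$. Since $\sqrt N\chi$ and $\sqrt N\chi'$ are bounded in $L^2$, the claim follows. \hfill$\square$

\subsection*{A1. Proof of Theorem 1}

Let $N=s_n$, $S_k=y_1+\dots+y_k$ and $K_n(c)=\PP(\max_{k\le n}|B(r_k)|\le c)$.

\textit{Step 1: the sampled bridge.} Start $X$ at $0$ and let
\[
u(r,x)=\sum_{j\in\mathbb Z}(-1)^jp_{1-r}(x-2jc).
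\]
Then $u(r,X(r))$ is a martingale for $r<1$. The function $u$ is even in $x$, and
\[
u(r,c)=0,\qquad u_x(r,c)=-f(1-r),\qquad \sqrt{2\pi}\,u(0,0)=K(c).
\]
We have $K_n(c)=\sqrt{2\pi}\,\EE[p_{\delta_n}(X(r_{n-1}));\tau^*>r_{n-1}]$. On $[-c,c]$, the functions $p_{\delta_n}$ and $u(r_{n-1},\cdot)$ differ by $O(e^{-\gamma N})$. Optional stopping at $\tau^*\wedge r_{n-1}$ therefore gives
\[
K_n(c)-K(c)=-\sqrt{2\pi}\,\EE[u(\tau^*,X(\tau^*));\tau^*<1]+O(e^{-\gamma N}).
\]
The integral of $|u(r,\cdot)|$ over any interval of length $2c$ is at most one. Hence the event $\chi>c/2$ contributes at most
\[
C\sum_k\sum_{j\ge0}p_{\delta_k}(c/2+2jc)\le C\sum_k\delta_k^2=O(1/N).
\]
On $\chi\le c/2$ we have $-u(\tau^*,X(\tau^*))=f(1-\tau^*)\chi+O(\chi^2)$, because $u_{xx}$ is bounded for $c\le|x|\le3c/2$. Lemma A2 gives
\[
K_n(c)-K(c)=\sqrt{2\pi/N}\int_0^1f(r)f(1-r)h(Nr)\,dr+o(N^{-1/2}).
\]
At the argument $z^2/2$, the Laplace transform of $r\mapsto\sum_j(-1)^jp_r(2jc)$ is $\tanh(cz)/z$, and that of $f$ is $1/\cosh(cz)$. Differentiating the first in $c$ shows that $K'(c)=\sqrt{2\pi}\,(f*f)(1)$. Since $N/n\to1$,
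\begin{equation}\label{step1}
K_n(c)=K(c)+K'(c)\rho_n/\sqrt n+o(n^{-1/2}).
\end{equation}

The next two steps use the following fact. For each $\epsilon>0$ there is $\epsilon'>0$ such that every log-concave distribution function $F$ with $\sup|F-K|\le\epsilon'$ satisfies
\begin{equation}\label{lc}
|F(c+x)-F(c)-K'(c)x|\le\epsilon|x|\qquad\text{for }|x|\le\epsilon'.
\end{equation}
Indeed, the slope of $\log F$ between $c$ and $c+x$ lies between its slopes over two fixed short intervals, one on each side of $c$. Both of these are close to $K'(c)/K(c)$. By Pr\'ekopa's theorem, a convex function of a Gaussian vector has a log-concave distribution function.

\textit{Step 2: the centring.} Let $U_n=N^{-1/2}\max_k|S_k-kS_n/n|$. In law,
\[
U_n=\max_k|B(r_k)+\Delta_kZ|,\qquad\Delta_k=r_k-k/n,
\]
where $Z$ is standard normal and independent of $B$.

Split $\{1,\dots,n\}$ into $q=\lceil2n^{1/4}\rceil$ consecutive blocks whose lengths $m_b$ differ by at most one. Let $V_b$ be the sum of $v_t$ over block $b$. By Assumption A, both $V_b/m_b$ and $N/n$ are $1+o(n^{-1/4})$, and $\Delta_k$ varies by $o(n^{-1/2})$ within a block. Let $\Delta(\cdot)$ interpolate linearly the points $(r_k,\Delta_k)$ at the block ends. It vanishes at $0$ and $1$, and its slopes are $1-m_bN/(nV_b)$. Thus
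\[
\|\Delta'\|_2^2=o(n^{-1/2}),\qquad e_n:=\max_k|\Delta_k-\Delta(r_k)|=o(n^{-1/2}).
\]
For a symmetric convex set of paths, a shift by $z\Delta$ cannot increase the probability (Anderson's inequality). By the Cameron--Martin formula and symmetry, it multiplies the probability by at least $\exp(-z^2\|\Delta'\|_2^2/2)$. Therefore
\[
e^{-Z^2\|\Delta'\|_2^2/2}K_n(c-e_n|Z|)\le\PP(U_n\le c\mid Z)\le K_n(c+e_n|Z|).
\]
By (\ref{lc}), $|K_n(c+x)-K_n(c)|\le C|x|$ for all $x$ and all large $n$. Hence
\begin{equation}\label{step2}
\PP(U_n\le c)=K_n(c)+o(n^{-1/2}).
\end{equation}

\textit{Step 3: the studentization.} Let $Y_b$ be the sum of $y_t$ over block $b$, and put $R_t=y_t-v_tY_b/V_b$ for $t$ in that block. The vectors $R$ and $Y$ are independent. With $Q=N^{-1}\sum R_t^2$ we have $n\widehat\sigma^2/N=Q+\Gamma$, where
\[
N\Gamma=\sum_b\Big(\frac{2Y_b}{V_b}\sum_{t\in b}v_tR_t+\frac{Y_b^2}{V_b^2}\sum_{t\in b}v_t^2\Big)-\frac{S_n^2}{n}.
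\]
Each of these $2q+1$ terms is a product of two centred Gaussian variables with bounded variances. So $\|\Gamma\|_8=O(n^{-3/4})$ and $\PP(|\Gamma|>n^{-2/3})=O(n^{-2/3})$. Since $N^{-1}\sum y_t^2$ has mean $1$ and variance $O(1/n)$, we also get
\begin{equation}\label{Q}
\EE(Q-1)=O(n^{-3/4}),\qquad\EE(Q-1)^2=O(1/n).
\end{equation}
The partial sums of $R$ vanish at the block ends and have variances at most $Mn^{3/4}$. Hence the event
\[
E_n=\{|Q-1|\le n^{-1/8},\ \max_k|R_1+\dots+R_k|\le n^{7/16}\}
\]
has probability $1-O(n^{-3/4})$.

On $E_n$, $U_n$ is within $O(n^{-1/16})$ of its value at $R=0$. That value is independent of $R$, and by (\ref{step1}) and (\ref{step2}) it converges in law to $K$. So the log-concave functions $F_n(x)=\PP(U_n\le x\mid R)$ converge to $K$, uniformly in $x$ and on $E_n$.

Let $c_n=c+x_n/\sqrt n$. The event $\Bn\le c_n$ is $U_n\le c_n\sqrt{Q+\Gamma}$. Up to $o(n^{-1/2})$, its probability lies between the two numbers
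\[
\EE\big[F_n\big(c_n(Q\pm n^{-2/3})^{1/2}\big);E_n\big].
\]
The argument of $F_n$ is $c+x_n/\sqrt n+c(Q-1)/2+O((Q-1)^2+n^{-2/3})$. By (\ref{lc}) and (\ref{Q}), both numbers equal $\PP(U_n\le c)+K'(c)x_n/\sqrt n+o(n^{-1/2})$. Together with (\ref{step1}) and (\ref{step2}), this proves the theorem. \hfill$\square$

\subsection*{A2. Proof of Theorem 2}

Take $D=[-\pi/2,\pi/2]$, $\psi(x)=\sqrt{2/\pi}\cos x$ and $T=T_{\delta_m}\cdots T_{\delta_1}$. The first lemma shows that the function $h$ also governs the norm of $T$.

\medskip
\textbf{Lemma A3.} \textit{Both $\langle\psi,T\psi\rangle$ and $\|T\|$ equal}
\[
e^{-\kappa/2}\Big(1+\frac{2}{\pi\sqrt N}\int_0^\kappa h(Nr)\,dr\Big)+o(N^{-1/2}).
\]

\textbf{Proof.} Use the notation of Lemma A2 with $c=\pi/2$, and integrate the starting point against $\psi(x)\,dx$ on $D$. Under this finite measure, $\tau$ has density $\sqrt{2/\pi}\,e^{-r/2}$. Stopping the martingale $e^{r/2}\psi(X(r))$ at $\tau^*\wedge\kappa$ gives
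\[
1=e^{\kappa/2}\langle\psi,T\psi\rangle-\sqrt{2/\pi}\,\EE[e^{\tau^*/2}\sin\chi;\tau^*\le\kappa].
\]
As $\sin\chi=\chi+O(\chi^2)$, Lemma A2 gives the first assertion.

Let $T^0$ be the transition operator at time $\kappa$ of Brownian motion killed at $\tau$. The kernel of $T-T^0$ is nonnegative. Its integral in either variable is at most $\sup_x\PP_x(\tau\le\kappa<\tau^*)$, for the given grid or for its reversal. By Lemma A1 and the bound on the density of $\tau$, this is at most
\[
CN^{-1/2}\sup_x\EE_x[(\kappa-\tau)^{-1/2};\tau<\kappa]=O(N^{-1/2}).
\]
Schur's test gives $\|T-T^0\|=O(N^{-1/2})$. The positive semidefinite operator $T^0$ has the simple top eigenvalue $e^{-\kappa/2}$, with eigenfunction $\psi$, and its next eigenvalue is $e^{-2\kappa}$. First-order perturbation of $T^*T$ now gives $\|T\|=\langle\psi,T\psi\rangle+O(1/N)$. \hfill$\square$

\medskip
For the integer grid, $h$ has period one. If $\tau_1$ is the time at which $W$ hits $1$, the mean overshoot of the Gaussian walk over the level $x$ is $\EE h(x^2\tau_1)$. This tends to $\int_0^1h$ as $x\to\infty$. The limit is known to be $\rho_0$ (Chernoff, 1965; Siegmund, 1979), so $\int_0^1h=\rho_0$. Lemma A3 with $N=1/\delta$ and $m=[N]$ then yields
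\begin{equation}\label{lam}
\log\|T_\delta\|=-\frac\delta2+\frac{2\rho_0}{\pi}\delta^{3/2}+o(\delta^{3/2}),\qquad\delta\to0 .
\end{equation}

\textbf{Lemma A4.} \textit{Let $\overline v=1/m$ and $0<a<1$. There is $\gamma_a>0$ such that $\eta(a\overline v,\overline v)^2\ge\gamma_am^{-3/2}$ for all large $m$.}

\medskip
\textbf{Proof.} Brownian scaling and translation leave $\eta$ and $\lambda$ unchanged, so we may take $\overline v=1$ and $D=[0,\pi\sqrt m]$. By (\ref{lam}), $1-\lambda\sim1/(2m)$.

We first bound the mass of $\varphi$ near $0$ from below. We have
\[
\varphi\le\lambda^{-m}P_m\varphi\le\lambda^{-m}\|p_m\|_2\le Cm^{-1/4},
\]
and $\|\varphi\|_2=1$, so $\int\varphi\ge\gamma m^{1/4}$. Let $\Phi$ be the standard normal distribution function. Integrating the eigenvalue equation and using the symmetry of $\varphi$ gives
\[
2\int\varphi(x)\Phi(-x)\,dx=(1-\lambda)\int\varphi\ge\gamma m^{-3/4}.
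\]
Let $b_j=\int_j^{j+1}\varphi$. Since $\varphi\ge P_1\varphi$ on $D$ and $p_1(2)>1/19$, we have $b_{j+1}\le19b_j$. Hence $b_j\le19^jb_0$, and the last display gives $b_0\ge\gamma m^{-3/4}$.

Now compare $F=P_{a/2}u_a$ with $F_1=P_{1/2}\varphi/\sqrt\lambda$ to the left of $D$. For $x\in[-1,0]$ and $z>0$,
\[
F(x-z)\le e^{-z^2/a}F(x),\quad F_1(x)\le Cb_0,\quad F_1(x-z)\ge\pi^{-1/2}e^{-(z+2)^2}b_0 .
\]
The first bound holds because $u_a$ is nonnegative and supported in $[0,\infty)$. The second uses $b_j\le19^jb_0$. Take $L^2$ norms over $x\in[-1,0]$. With $\eta=\|F-F_1\|_2$,
\[
\pi^{-1/2}e^{-(z+2)^2}b_0-\eta\le e^{-z^2/a}(Cb_0+\eta).
\]
As $a<1$, a sufficiently large fixed $z$ gives $\eta\ge\gamma b_0$, with $\gamma$ depending only on $a$. \hfill$\square$

\medskip
To prove the theorem, fix $q$ and split the sample into $q$ consecutive groups of size $m=n/q+O(1)$. Consider one group. Let $N$ be the sum of its $v_t$, so that $N/m\to1$. Let $\overline h$ be the average of $h$ over the corresponding interval of length $N$. Lemma A3 with $\kappa=1$ gives
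\[
\log\|T\|=-\frac12+\frac{2\overline h}{\pi\sqrt m}+o(m^{-1/2}).
\]
We bound $\|T\|$ above by $\prod_t\|T_{\delta_t}\|$, and below by Theorem A1 and Lemma A4. Note that $v_t\le a^2$ implies $\delta_t\le a/m$ for large $n$. Using (\ref{lam}) on both sides,
\[
\rho_0+\frac{\gamma_a}{m}\sum_t1\{v_t\le a^2\}-o(1)\le\overline h\le\frac{\rho_0}{m}\sum_tv_t^{3/2}+o(1),
\]
where the sums run over the group. Multiply the inequalities for group $i$ by $w_c(i/q)/q$ and add them. Let $n\to\infty$ and then $q\to\infty$. Since $w_c$ is continuous and $h$ is bounded, we obtain the upper bound in (\ref{bounds}) and
\begin{equation}\label{strict}
\rho_n\ge\rho_0+\frac{\gamma_a}{n}\sum_{t=1}^nw_c(t/n)1\{v_t\le a^2\}-o(1).
\end{equation}

If $n^{-1}\sum|v_t-1|\to0$ along a subsequence, the two bounds in (\ref{bounds}) merge along it. Suppose instead that $n^{-1}\sum|v_t-1|\ge4\epsilon$ along a subsequence. As $s_n/n\to1$, we have $n^{-1}\sum(1-v_t)^+\ge2\epsilon-o(1)$. So at least a fraction $\epsilon-o(1)$ of the $v_t$ are at most $1-\epsilon$. The weight $w_c$ is bounded away from zero on compact subsets of $(0,1)$. Hence (\ref{strict}) with $a^2=1-\epsilon$ keeps $\rho_n$ away from $\rho_0$. \hfill$\square$

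\subsection*{A3. Proof of Theorem 3}

(i) The integral of $h$ over $[s_{k-1},s_k]$ is a fixed bounded function of $(v_k,v_{k+1},\dots)$. By the ergodic theorem,
\[
\frac1s\int_0^sh\longrightarrow\rho(\Pi):=\EE\int_0^{v_1}h\qquad\text{almost surely as }s\to\infty,
\]
and so $\rho_n\to\rho(\Pi)$. Solving the Poisson equation of the chain writes $s_k-k$ as a martingale with bounded increments plus a bounded term. Azuma's inequality gives $\PP(\omega_n>n^{2/5})=o(n^{-2})$. Thus Assumption A holds almost surely, and Theorem 2 gives the bounds. Theorem 1 holds for arrays, hence uniformly over the patterns with $v_t\le M$ and $\omega_n\le n^{2/5}$. Taking expectations gives the unconditional expansion.

(ii) Use Lemma A3 with $N=m$ even, so that $\kappa=s_m/m$. From any initial state, the martingale decomposition gives $\EE\kappa=1+O(1/m)$ and $\operatorname{var}\kappa=O(1/m)$. Hence both $\EE\langle\psi,T\psi\rangle$ and $\EE\|T\|$ equal
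\begin{equation}\label{ann}
e^{-1/2}\Big(1+\frac{2\rho(\Pi)}{\pi\sqrt m}\Big)+o(m^{-1/2}).
\end{equation}
The same holds for a product of $m-1$ factors.

On $L^2(\nu)\otimes L^2(D)$, let $\mathbf T$ act as $T_{\sigma(i)^2/m}$ in state $i$. It is a compact positive semidefinite contraction. Let $\Lambda$ be the largest eigenvalue of the self-adjoint operator $\mathbf A=\mathbf T^{1/2}\Pi\mathbf T^{1/2}$, and define $\Lambda'$ from $\Pi'$ in the same way. The hypothesis says that $\Pi'-\Pi$ is positive semidefinite, so $\Lambda\le\Lambda'$. Put $\Psi=\mathbf T^{1/2}(1\otimes\psi)$. Since $m-1$ is odd and $\|\Psi\|\le1$,
\[
\EE_\Pi\langle\psi,T\psi\rangle=\langle\Psi,\mathbf A^{m-1}\Psi\rangle\le\Lambda^{m-1}\le(\Lambda')^{m-1}.
\]
The number $\Lambda'>0$ is also an eigenvalue of $\Pi'\mathbf T$, say with eigenvector $g$. Then
\[
(\Lambda')^{m-1}g(i)=\EE_{\Pi'}[T_{\delta_1}\cdots T_{\delta_{m-1}}g(\xi_{m-1})\mid\xi_0=i].
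\]
Choosing $i$ to maximize $\|g(i)\|_2$ gives
\[
(\Lambda')^{m-1}\le\EE_{\Pi'}[\|T_{\delta_1}\cdots T_{\delta_{m-1}}\|\mid\xi_0=i].
\]
Applying (\ref{ann}) to both chains proves $\rho(\Pi)\le\rho(\Pi')$.

(iii) Monotonicity follows from (ii). As $\beta\to1$, the grid agrees with $v_1\mathbb N$ on any bounded interval with probability tending to one. By scaling, the grid $v\mathbb N$ has $\int_0^vh=\rho_0v^{3/2}$. Lemma A1(ii) now gives $\rho\to\rho_0\EE v_1^{3/2}$. \hfill$\square$

\subsection*{A4. Proof of Theorem 4}

Take $D=[0,L]$, $\delta_k=r_k-r_{k-1}$ and $T=T_{\delta_n}\cdots T_{\delta_1}$. As a product of at least two Hilbert--Schmidt operators, $T$ is of trace class. With $x_0=x_n$,
\begin{equation}\label{tr}
\operatorname{tr}T=\int_{D^n}\prod_{k=1}^np_{\delta_k}(x_k-x_{k-1})\,dx=\frac{\EE(L-\mathcal R)^+}{\sqrt{2\pi}} .
\end{equation}
The last equality holds because $(L-\mathcal R)^+$ is the length of the set of $x_0$ for which all the points $x_0+B(r_k)$ lie in $D$.

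The Gaussian kernel is strictly totally positive, and so is the kernel of $T$ (Karlin, 1968). The nonzero eigenvalues of a continuous strictly totally positive kernel on a compact interval form an infinite sequence of positive simple eigenvalues (Kellogg and Gantmacher; see Pinkus, 1996). Let $\lambda_1>\lambda_2>\cdots$ be those of $T$, and $\lambda^0_1>\lambda^0_2>\cdots$ those of $T_{1/n}^n$. We claim that
\begin{equation}\label{maj}
\lambda_1\cdots\lambda_d\ge\lambda_1^0\cdots\lambda_d^0\qquad\text{for every }d\ge1 .
\end{equation}

Let $\Omega=\{x_1<\dots<x_d\}$. The exterior powers $\wedge^dP_v$ form a self-adjoint semigroup on $L^2(\Omega)$ with the strictly positive Karlin--McGregor kernels $\det[p_v(x_i-y_j)]$. The compression of $\wedge^dP_v$ to $\Omega\cap D^d$ is $\wedge^dT_v$. Let $D'\subset\Omega\cap D^d$ be the compact closure of an open set. Compressing each factor further to $D'$ decreases the kernel of the product, and hence its spectral radius. Theorem A1 therefore gives
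\[
\lambda_1\cdots\lambda_d=\rad(\wedge^dT)\ge\|1_{D'}(\wedge^dP_{1/n})1_{D'}\|^n .
\]
As $D'$ exhausts $\Omega\cap D^d$, the right side tends to $\|\wedge^dT_{1/n}\|^n=\lambda_1^0\cdots\lambda_d^0$. This proves (\ref{maj}).

The inequality $x-1\ge\log x$, followed by summation by parts and (\ref{maj}), gives
\begin{equation}\label{abel}
\sum_{j\le d}(\lambda_j-\lambda_j^0)\ge\sum_{j\le d}\lambda_j^0\log(\lambda_j/\lambda_j^0)\ge0 .
\end{equation}
By Lidskii's theorem, $\operatorname{tr}T\ge\operatorname{tr}T_{1/n}^n$. In view of (\ref{tr}), this is (\ref{icv}).

Suppose the $\delta_k$ are not all equal, so that some $\delta_k=b<b'=1/n$. Then $\eta(b,b')>0$. Otherwise the injectivity of $P_{b/2}$ would give $u_b=P_{(b'-b)/2}u_{b'}$, which is positive outside $D$. Theorem A1 now gives $\lambda_1>\lambda_1^0$. The first inequality in (\ref{abel}) is then strict by an amount independent of $d$, so (\ref{icv}) is strict.

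On $(0,\infty)$, a nondecreasing concave function on $[0,\infty)$ is a constant plus an increasing limit of positive mixtures of the functions $\min(\cdot,L)$. This gives the second assertion. The last one follows because $\EE\mathcal R=2\EE\max_kB(r_k)$. \hfill$\square$

\subsection*{A5. Proof of Theorem 5}

By Theorem 1 with $x_n=-\rho_n\pm\epsilon$, it is enough to show that $\PP(|\widehat\rho_n-\rho_n|>\epsilon)=O(1/n)$ for every $\epsilon>0$.

\textit{Removing $\widehat\sigma$ and $\widehat\mu$.} Chebyshev's inequality gives $\PP(|\widehat\sigma^2-1|>\epsilon)=O(1/n)$. Outside an event of probability $O(1/n)$, we have $\max|y_t|\le\log n$ and $|\widehat\mu|\le n^{-1/2}\log n$. The $k$th increment of the running maximum of a walk with steps $x_1,x_2,\dots$ is $(\min_{i\le k}(x_i+\dots+x_k))^+$. Subtracting $\widehat\mu$ from all steps therefore moves all these increments in the same direction, by at most $\ell|\widehat\mu|$ in total. This changes $A_j$ by at most $2\log^2n=o(\sqrt\ell)$. So we may replace $\widehat\sigma$ by $1$ and $\widehat\mu$ by $0$.

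\textit{Fluctuations.} Let $S_j^*$ be the maximum of the path in window $j$, and let $\chi_j(x)$ be its overshoot over the level $x$. Then $A_j=\int_0^{S_j^*}\chi_j(x)\,dx$. By Lemma A1(i) and the inequalities of Minkowski and H\"older,
\[
\|A_j\|_4\le C\int_0^\infty\PP(S_j^*>x)^{1/8}dx=O(\sqrt\ell).
\]
The $A_j$ in each residue class modulo $\ell$ are independent. Hence $\|\widehat\rho_n-\EE\widehat\rho_n\|_4=O(\sqrt{\ell/n})$, and $\PP(|\widehat\rho_n-\EE\widehat\rho_n|>\epsilon)=O(1/n)$.

\textit{The mean.} The density at $s$ of the Brownian hitting time of $x$ integrates over $x>0$ to $(2\pi s)^{-1/2}$. By the strong Markov property,
\[
\EE A_j=\int_0^{s_{j+\ell}-s_j}\EE[H_{s_j+s};\theta_{s_j+s}\le s_{j+\ell}]\,\frac{ds}{\sqrt{2\pi s}} .
\]
By Lemma A1(ii), dropping the restriction on $\theta$ costs $O(\ell^{1/4})$. By Assumption A, $s_{j+\ell}-s_j=\ell+o(\ell)$. Hence, uniformly in $j$,
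\[
\sqrt{\frac{\pi}{2\ell}}\,\EE A_j=\widetilde h(s_j)+o(1),\qquad\widetilde h(s)=\int_0^1h(s+\ell x)\frac{dx}{2\sqrt x}.
\]
Since $h$ is bounded and translation is continuous in $L^1$, $\widetilde h$ varies by $o(1)$ over distances $o(\ell)$. Take a block of Step 2 in Section A1, starting after index $i$. In it $s_j=s_i+(j-i)+o(\ell)$, and $\ell=o(m_b)$. So the sum of $\widetilde h(s_j)$ over the block is $\int_{s_i}^{s_i+V_b}h+o(m_b)$. Summing over the blocks with the continuous weight $w_{c_\alpha}$ gives $\EE\widehat\rho_n=\rho_n+o(1)$. \hfill$\square$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ando, T., Hiai, F. and Okubo, K. (2000). Trace inequalities for multiple products of two matrices. \textit{Math. Inequal. Appl.} 3, 307--318.

Asmussen, S., Glynn, P. and Pitman, J. (1995). Discretization error in simulation of one-dimensional reflecting Brownian motion. \textit{Ann. Appl. Probab.} 5, 875--896.

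Birkhoff, G. (1957). Extensions of Jentzsch's theorem. \textit{Trans. Amer. Math. Soc.} 85, 219--227.

Bisewski, K., Crommelin, D. and Mandjes, M. (2017). Controlling the time discretization bias for the supremum of Brownian motion. arXiv:1705.06567.

Bisewski, K. and Ivanovs, J. (2019). Zooming-in on a L\'evy process: failure to observe threshold exceedance over a dense grid. arXiv:1904.06162.

Boutahar, M. (2011). Testing for change in mean of heteroskedastic time series. arXiv:1102.5431.

Calvin, J. and Glynn, P. (1997). Average case behavior of random search for the maximum. \textit{J. Appl. Probab.} 34, 632--642.

Chernoff, H. (1965). Sequential tests for the mean of a normal distribution IV. \textit{Ann. Math. Statist.} 36, 55--68.

Denisov, D., Sakhanenko, A. and Wachtel, V. (2018). First-passage times for random walks with nonidentically distributed increments. \textit{Ann. Probab.} 46, 3313--3350.

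Donsker, M. and Varadhan, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. \textit{Comm. Pure Appl. Math.} 28, 1--47.

Friedland, S. and Karlin, S. (1975). Some inequalities for the spectral radius of non-negative matrices and applications. \textit{Duke Math. J.} 42, 459--490.

Fuh, C.-D. (1997). Corrected diffusion approximations for ruin probabilities in a Markov random walk. \textit{Adv. Appl. Probab.} 29, 695--712.

G\'orecki, T., Horv\'ath, L. and Kokoszka, P. (2016). Change point detection in heteroscedastic time series. arXiv:1612.02794.

Heinrichs, F. and Mies, F. (2026). Self-normalised change point tests that remain pivotal under non-stationarity. arXiv:2610.39404.

Janssen, A. J. E. M. and van Leeuwaarden, J. S. H. (2013). Asymptotics of the maximum of Brownian motion under Erlangian sampling. arXiv:1303.3773.

Karlin, S. (1968). \textit{Total Positivity}. Stanford University Press.

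Pinkus, A. (1996). Spectral properties of totally positive kernels and matrices. In \textit{Total Positivity and Its Applications}, Kluwer, 477--511.

Siegmund, D. (1979). Corrected diffusion approximations in certain random walk problems. \textit{Adv. Appl. Probab.} 11, 701--719.

Siegmund, D. (1985). \textit{Sequential Analysis}. Springer.

Siegmund, D. and Yuh, Y.-S. (1982). Brownian approximations to first passage probabilities. \textit{Z. Wahrsch. Verw. Gebiete} 59, 239--248.

Zhou, Z. (2013). Heteroscedasticity and autocorrelation robust structural change detection. \textit{J. Amer. Statist. Assoc.} 108, 726--740.
}

\end{document}
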